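# Varying The Prior Identifies Regular Posterior Codes Unless Sensory Noise Is Gaussian

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a sensory neuron represents a likelihood, a posterior, or something between them is hard to test, because both the animal's sensory noise and the map from beliefs to activity are unknown. We ask whether varying the stimulus prior can determine all of these at once. We consider a neuron that encodes a belief proportional to prior$^w$ × likelihood, with unknown weight $w>0$. The encoder is any nonconstant Hölder function, and the sensory model is any smooth family on a compact connected stimulus space that meets a third-moment condition. We prove that the neuron's mean response, known under all finitely supported priors, determines the weight, the sensory model, and the encoder up to a constant. There is exactly one exception: if the log-likelihood ratios are jointly Gaussian, only the ratio of sensory precision to $w$ is determined. Adding trials with no sensory evidence identifies $w$ in every case, even in the presence of an arbitrary additive context signal. We also show that a fixed finite set of contexts on a common finite support, or an equally spaced stimulus grid, does not suffice in general.

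## 1 Introduction and related work

Theories of probabilistic neural coding disagree about where prior knowledge enters. Under the **likelihood coding hypothesis**, early sensory activity reflects the evidence alone (Ma et al., 2006; Walker et al., 2020). Under the **posterior coding hypothesis**, it reflects evidence combined with the prior (Hoyer & Hyvärinen, 2002; Orbán et al., 2016). Kuo & Walker (2026) proposed separating the two by switching the prior between contexts, and derived an *information gap* for choosing two such priors. Their calculation takes the sensory model as given and assumes ideal decoding. It does not measure how strongly a population weights the prior.

Behind that proposal is a more basic question. A response that changes with context need not encode a posterior, and the experimenter sees neither the internal observation nor the belief. Unknown sensory noise, an unknown weight on the prior, and an unknown encoder might compensate for one another. Can any experiment tell them apart?

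Earlier work fixes at least one of these unknowns. Lange & Haefner (2022) derive signatures of posterior coding shared by many encoders. Lengyel et al. (2024) test a specified Bayesian model against neural data for a class of encoders that includes sampling and distributed distributional codes. Acerbi et al. (2014) and Hahn et al. (2025) study identifiability from behavior, where the response is an estimate derived from a loss function. Libgober (2021) recovers an information structure from reported beliefs. Haefner et al. (2024) review the difficulties of comparing neural codes. We know of no earlier result that identifies the sensory model, encoder and prior weight together.

In this work, under the assumptions of Section 2, we (1) prove that mean responses under all finitely supported priors identify all three, with Gaussian noise as the only exception; (2) give a formula for the prior weight in terms of those responses; (3) show that blank trials identify the weight without exception; and (4) describe smaller designs that succeed and others that fail.

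Several ingredients are borrowed. The weighted updating rule is due to Grether (1980). We eliminate the encoder with the cross-relation of multichannel blind deconvolution (Xu et al., 1995). The Gaussian case emerges through the theorem of Marcinkiewicz (1939), and it parallels the Gaussian exception in independent component analysis (Comon, 1994). Blind deconvolution leaves a common convolution factor undetermined. The main new step is to show that Bayes' rule on a connected stimulus space removes this factor.

## 2 Prior-weighted codes

**Experimental paradigm.** The stimulus space $\Theta$ is a compact connected smooth manifold, possibly with boundary, such as an interval or the circle of orientations. A context is a cued prior $p$ with finite support, and the stimulus $\theta$ is drawn from $p$. A *condition* is a pair $(\theta,p)$ with $p(\theta)>0$. We write $\Delta(S)$ for the distributions on a finite set $S\subset\Theta$.

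**Sensory model.** The stimulus produces an internal observation $x\sim P_\theta$, hidden from the experimenter, with positive density $e^{\ell_\theta(x)}$. We assume:

> **(S)** The $P_\theta$ are not all equal. For every $x$, the map $\theta\mapsto\ell_\theta(x)$ is $C^1$. With $M(x)=\max_\theta|\nabla\ell_\theta(x)|$, we have $\int(1+M)^3\max_\theta e^{\ell_\theta}\,dx<\infty$.

This covers Gaussian, von Mises and Student noise, and Poisson populations with positive $C^1$ tuning curves.

We write $P\cong P'$ if, for all finite $S$ and $\theta\in S$, the vector $(\ell_s-\ell_\theta)_{s\in S}$ has the same law under stimulus $\theta$ in both models. This is Blackwell equivalence on finite stimulus sets. It ignores only features of $x$ that never affect a belief.

**Neural response.** For a weight $w>0$, the belief is

$$q_w(p,x)(s)\;\propto\;p(s)^w\,e^{\ell_s(x)}.$$

The Bayesian posterior is the case $w=1$. A small $w$ describes a code that is nearly a likelihood code. The mean of a response statistic, such as one neuron's spike count, is

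$$F(\theta,p)=g(\theta)+h(p)+\mathbb E_\theta\, f\big(q_w(p,x)\big).\tag{1}$$

Here $g$ is an arbitrary likelihood-driven component and $h$ is an arbitrary context signal. The encoder $f$ is a real function on finitely supported distributions. We assume:

> **(E)** $f$ is not constant, and it is Hölder continuous on each $\Delta(S)$.

This covers rates that are linear in the belief and bounded statistics of finitely many independent samples from it. The encoder may discard most of the belief.

A *code* is a tuple $(w,P,f,g,h)$ satisfying (S) and (E). A pure likelihood code has $F=g(\theta)$, and a pure posterior code has $w=1$ and $g=h=0$.

**Gaussian sensory models.** Call $P$ *Gaussian* if $(\ell_s-\ell_\theta)_{s\in\Theta}$ is a Gaussian process under each $P_\theta$. Exponential tilting preserves a Gaussian covariance, so

$$d^2(s,t)=\operatorname{Var}_\theta(\ell_s-\ell_t)$$

does not depend on $\theta$. The mean of $\ell_s-\ell_\theta$ under $P_\theta$ is $-d^2(s,\theta)/2$, so $d$ determines the model up to $\cong$. For $x\sim\mathcal N(\theta,\sigma^2)$ we have $d(s,t)=|s-t|/\sigma$. Models with discrete observations or bounded log-likelihood ratios are never Gaussian.

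## 3 Identification of the code

We first take $h=0$. All proofs are in Appendix A.

**Theorem 1.** *Consider codes with $h=0$. For every such code and every $\theta$, the response $F(\theta,p)$ depends on $p$. If two such codes have the same $F$ in every condition, then:*

- *(a) if $w=w'$, then $P\cong P'$, and $f-f'$ and $g-g'$ are constant;*
- *(b) if $w\ne w'$, then $P$ and $P'$ are both Gaussian and $d^2/w=d'^2/w'$.*

*Conversely:*

- *(c) if a code has Gaussian $P$, and a Gaussian $P'$ and a weight $w'>w$ satisfy $d^2/w=d'^2/w'$, then some encoder $f'$ gives the same $F$. Such a pair $(w',P')$ always exists.*

*Thus a code is identified, up to $\cong$ and additive constants, if and only if its sensory model is not Gaussian.*

**The Gaussian exception.** The simulations of Kuo & Walker (2026) use Gaussian observations, which is the exceptional case. Take any code with $\sigma=15^\circ$ and $w=0.01$, which almost ignores the prior. By (c), it has exactly the same mean responses, under every prior, as a code with Bayes-optimal weight $w'=1$ and $\sigma'=1.5^\circ$. Separating them requires outside knowledge of $\sigma$ or a change of design.

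One such change is to interleave two contrasts at random. If the subject's likelihood accounts for contrast and the encoder is unchanged, the log-likelihood ratios become a non-Gaussian mixture, and Theorem 1 applies.

**Reading the weight from the data.** In log-prior coordinates, $F(\theta,\cdot)-g(\theta)$ is the encoder convolved with the law of $\ell/w$ under $P_\theta$. Ratios of Fourier transforms across stimuli therefore cancel the encoder.

To use this, follow a curve of stimuli indexed by $t\in[0,1]$, with score $s_t=\partial_t\ell_t$. For a small signed measure $u$ on $[0,1]$, put

$$A_t(u)=\log\mathbb E_t\exp\Big(\frac iw\int s_r\,u(dr)\Big).$$

The data do not give $A_t$ directly. They do determine $R_{tv}=A_t-A_v$, and hence $Y_t=\partial_tA_t$. Let $D_t$ denote differentiation in $u$ in the direction of the point mass $\delta_t$. We show that

$$D_vY_t-D_tY_v=-\,i\,w\;D_vD_tR_{tv}.\tag{2}$$

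Everything in (2) except $w$ is determined by the data. The factor multiplying $w$ can vanish identically, on all curves, only if the noise is Gaussian. For non-Gaussian noise, Bayes-optimal weighting is therefore an identity that the mean responses either satisfy or violate.

**Posterior coding versus gain modulation.** A natural alternative to posterior coding is that context rescales a few fixed tuning curves. The same tools separate the two.

**Corollary 2.** *If a code with $h=0$ satisfies $F(\theta,p)=\sum_{k=1}^m\gamma_k(p)g_k(\theta)$ in every condition, then the measures $P_\theta$ span a space of dimension at most $m$.*

With Gaussian or von Mises location noise, no finite number of gain factors can therefore imitate such a code.

## 4 Task design to identify probabilistic neural codes

### 4.1 Blank trials and context signals

A context cue may drive a neuron for reasons unrelated to inference, so we now allow arbitrary $h$. We add *blank trials*, such as zero-contrast trials, on which the likelihood is flat and the same $f$ and $h$ apply:

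$$F(\varnothing,p)=g(\varnothing)+h(p)+f(\bar p),\qquad \bar p\propto p^w.$$

A sensory model has *no lapses* if, on ordinary trials, $\theta\mapsto\ell_\theta(x)$ is almost surely nonconstant.

**Theorem 3.** *Suppose two codes, with arbitrary $g$ and $h$, have the same $F$ in every condition and on blank trials under every finitely supported prior. Then $w=w'$. If neither sensory model has lapses, then also $P\cong P'$, and $f-f'$, $g-g'$ and $h-h'$ are constant. Gaussian models are included.*

Such a response therefore has a unique decomposition, up to constants, into a likelihood part, a context part and a belief part.

### 4.2 Smaller designs

For analytic encoders, extreme priors are unnecessary. For compact families of codes, finitely many conditions suffice.

**Corollary 4.**

- *(a) Suppose both encoders extend holomorphically to a complex neighborhood of each $\Delta(S)$. Then the conclusions about $w$, $P$ and $f$ in Theorems 1(a,b) and 3 hold if the responses agree only on a nonempty open set of priors in each $\Delta(S)$.*
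- *(b) Let $\mathcal M$ be a compact metric space of codes, with responses in $[0,1]$, on which $w$ and every value of $F$ are continuous. Suppose that blank trials are available, or that all the codes have $h=0$ and non-Gaussian noise. For every $\delta>0$ there are $J<\infty$ conditions (possibly blank) and $\gamma>0$ such that $n$ independent trials per condition give an estimate $\hat w$ with*
$$\sup_{\mathcal M}\Pr(|\hat w-w|\ge\delta)\le 2Je^{-n\gamma^2/2}.$$

Part (a) includes all linear and finite-sample encoders, for which priors arbitrarily close to uniform on each $S$ suffice.

### 4.3 Designs that fail

**Proposition 5.**

- *(a) Fix a finite $S$ with $|S|\ge2$ and finitely many distinct priors with support $S$. For every $w>0$, every table of mean responses, including blank trials, is produced by a non-Gaussian code with weight $w$ and $g=h=0$.*
- *(b) Let $\Theta=[0,n]$ and $S=\{0,1,\dots,n\}$ with $n\ge1$. For any $w,w'>0$ there are non-Gaussian codes with these weights and $g=h=0$ that agree in every condition with $p\in\Delta(S)$.*

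By (a), a two-context experiment on a common finite stimulus set cannot refute posterior coding when the sensory model and encoder are unrestricted. By (b), the continuum of stimuli in Theorem 1 cannot be replaced by an equally spaced grid, however fine. The example for (b) adapts the discrete solutions of the lognormal moment problem (Leipnik, 1981).

## 5 Discussion and conclusions

Varying the prior can do more than decide between two named hypotheses. In the model studied here, one neuron's mean responses reveal how much weight the prior receives, how beliefs map to activity, and the full law of the sensory evidence behind them. The last of these is the input that an information-gap calculation must otherwise assume. The only obstruction is Gaussian noise, and blank trials or interleaved contrasts remove it.

**Scope and limitations.** Theorems 1 and 3 concern exact means under infinitely many priors. We give no convergence rate for the unrestricted class, the constants in Corollary 4(b) are not explicit, and we report no simulations. The subject's likelihood must be correct, the encoder must be the same in all contexts, and the prior must enter through a power. A fixed multiplicative bias in the prior can be absorbed into $f$, but general distortions are not covered. Discontinuous encoders, unbounded log-probability codes, and beliefs about latent variables other than $\theta$ are also outside the model.

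## A Technical appendices

We prove Theorems 1 and 3 together. Set $\varepsilon=0$ for Theorem 1 and $\varepsilon=1$ for Theorem 3. For $\varepsilon=0$, the term $\varepsilon F(\varnothing,p)$ below is omitted.

### A.1 Eliminating the encoder

For finite $S$, let $V_S=\mathbb R^S/\mathbb R\mathbf 1$. Its dual consists of the vectors $\omega\in\mathbb R^S$ with zero sum. Let $\operatorname{sm}(y)\propto e^y$ be the softmax, and put $\tilde f(y)=f(\operatorname{sm}(wy))$. For a finite measure $\nu$ on $V_S$, write

$$\nu\star\tilde f(y)=\int\tilde f(y+z)\,\nu(dz),\qquad \hat\nu(\omega)=\int e^{i\langle\omega,z\rangle}\nu(dz).$$

Let $\mu_\theta$ be the law of $(\ell_s/w)_{s\in S}$ in $V_S$ under $P_\theta$, and let $\nu_\theta=\mu_\theta-\varepsilon\delta_0$. For $p$ with support $S$ and $\theta\in S$, equation (1) gives

$$F(\theta,p)-\varepsilon F(\varnothing,p)=c_\theta+\nu_\theta\star\tilde f(\log p),\tag{3}$$

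where $c_\theta$ does not depend on $p$.

**Lemma A.** *Let $f$ be Hölder and nonconstant on $\Delta(S)$. If $\nu$ is a finite signed measure and $\nu\star\tilde f$ is constant, then $\nu=0$.*

*Proof.* For each nonempty proper subset $B\subset S$, let $\nabla_B\psi(y)=\psi(y+\mathbf 1_B)-\psi(y)$. Let $\mathcal D$ be the product of all these commuting operators.

*Step 1: $\mathcal D\tilde f\neq0$.* Translation by $\mathbf 1_B$ corresponds to a homeomorphism $T_B$ of $\Delta(S)$, which multiplies the weights in $B$ by $e^w$ and renormalizes. It fixes every vertex.

Suppose $\psi$ is continuous on $\Delta(S)$ and $\psi\circ T_B=\psi$. Iterating $T_B$ forward and backward from an interior point $q$ gives

$$\psi(q)=\psi\big(q(\cdot\mid B)\big)=\psi\big(q(\cdot\mid B^c)\big).$$

The two conditional distributions can be chosen independently, so $\psi$ is constant.

Hence, if $\psi$ is continuous and nonconstant, then $\psi\circ T_B-\psi$ is continuous and nonzero. It vanishes at the vertices, so it is again nonconstant. Applying this to each factor of $\mathcal D$ proves the claim.

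*Step 2: $\mathcal D\tilde f$ decays exponentially.* Use the norm $\|y\|=\max y-\min y$ on $V_S$, and let $n=|S|$. The sorted coordinates of $y$ have a gap of at least $\|y\|/(n-1)$. Let $B$ be the set of coordinates above this gap.

We can write $\mathcal D\tilde f(y)$ as a signed sum of terms $\nabla_B\tilde f(y+z)$, where $z$ ranges over a finite set that does not depend on $y$. For $q=\operatorname{sm}(w(y+z))$,

$$\|T_Bq-q\|_1\le2q(B^c)\le Ce^{-w\|y\|/(n-1)}.$$

Hölder continuity now gives $|\mathcal D\tilde f(y)|\le C'e^{-c\|y\|}$ for some $c>0$.

*Step 3.* By Steps 1 and 2, the Fourier transform of $\mathcal D\tilde f$ is real analytic and not identically zero. It is therefore nonzero on a dense set. Since $\nu\star\mathcal D\tilde f=0$, the continuous function $\hat\nu$ vanishes on that set, so $\nu=0$. ∎

By (E), there is a finite $S_0$ such that $f$ is nonconstant on $\Delta(S)$ whenever $S\supset S_0$. Applying Lemma A to $\mu_\theta$ proves the first assertion of Theorem 1.

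Now take two codes with the same data. Enlarge $S_0$ so that, for each code, the encoder is nonconstant on $\Delta(S_0)$ and the sensory laws indexed by $S_0$ are not all equal. From here on, $S\supset S_0$.

By (3), $\nu_\theta\star\tilde f-\nu'_\theta\star\tilde f'$ is constant for each $\theta\in S$. Convolutions commute, so $(\nu'_\eta*\nu_\theta-\nu'_\theta*\nu_\eta)\star\tilde f$ is constant. Lemma A gives the cross-relation

$$\hat\nu_\theta\,\hat\nu'_\eta=\hat\nu_\eta\,\hat\nu'_\theta\qquad(\theta,\eta\in S).\tag{4}$$

The ratio $\hat\nu_\theta/\hat\nu_\eta$ can also be computed from the data. Apply $\mathcal D$ to (3) for $\theta$ and for $\eta$, divide the two Fourier transforms, and extend by continuity to the set where $\hat\nu_\eta\neq0$.

### A.2 Derivation of the weight identity

Choose a $C^1$ curve $[0,1]\to\Theta$ through all points of $S$, and index $\ell_t$ and $P_t$ by its parameter. The score $s_t(x)=\partial_t\ell_t(x)$ is continuous in $t$ and bounded by a multiple of $M(x)$. For $u$ in the Banach space of finite signed measures on $[0,1]$, put

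$$Z_u=\int s_r\,u(dr),\qquad\varphi_t(u)=\mathbb E_t\,e^{iZ_u/w}-\varepsilon.$$

If $u$ has a step-function density, then $Z_u$ is a zero-sum combination of finitely many log-likelihoods. Equation (4), applied to a larger stimulus set, then gives

$$\varphi_t(u)\varphi'_v(u)=\varphi_v(u)\varphi'_t(u)\qquad(t,v\in[0,1]).\tag{5}$$

For general $u$, its histogram approximations $u_k$ satisfy $Z_{u_k}\to Z_u$ and $Z'_{u_k}\to Z'_u$ pointwise. So (5) holds for all $u$ by bounded convergence.

By (S) and dominated convergence, $\varphi_t$ is $C^3$ in $u$. Its derivatives of order at most three in directions $\delta_a,\delta_b,\delta_c$ are jointly continuous in $(a,b,c,t,u)$. Differentiating the density gives

$$\partial_t\varphi_t(u)=\mathbb E_t\big[s_te^{iZ_u/w}\big]=-iw\,D_t\varphi_t(u).\tag{6}$$

This is where we use that the belief is built from the true likelihood.

We next define a logarithm $A_t$ on an open set $U$ that does not depend on $t$.

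- **If $\varepsilon=0$,** let $U$ be a ball about $0$ on which $|\varphi_t-1|<1/2$ for all $t$, and set $A_t=\operatorname{Log}\varphi_t$. When comparing two codes, use the same ball for both.
- **If $\varepsilon=1$,** let $U$ be the set of $u$ for which $e^{iZ_u/w}$ is not almost everywhere $1$. The $P_t$ have the same null sets, so $\operatorname{Re}(-\varphi_t)>0$ on $U$ for every $t$. Set $A_t=\operatorname{Log}(-\varphi_t)$.

When $\varepsilon=1$, the complement of $U$ is a closed additive subgroup. It contains no line $\mathbb Ru$ unless $Z_u=0$ almost everywhere. A proper closed subgroup of a normed space is nowhere dense. Hence $U$ is dense in every linear subspace containing some $u$ for which $Z_u$ is not almost everywhere zero.

In both cases, (6) gives

$$Y_t=\partial_tA_t=-iwD_tA_t,\qquad A_t-A_v=-iw\int_v^tD_rA_r\,dr.\tag{7}$$

Since $D_v$ and $D_t$ commute, the first equation yields (2).

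On $U\cap U'$, equation (5) shows that $\exp(A'_t-A_t)$ is independent of $t$. By continuity in $t$, so is

$$b=A'_t-A_t.$$

The two codes therefore have the same $R_{tv}$ and $Y_t$. Subtracting their versions of (2) gives

$$(w-w')\,D_vD_t(A_t-A_v)=0\quad\text{on }U\cap U'.\tag{8}$$

### A.3 Unequal weights force Gaussian noise

We use the following form of Marcinkiewicz's theorem (Lukacs, 1970, Chapter 7). *If the characteristic function of a real random variable equals $e^Q$ near $0$ for a polynomial $Q$, then the variable is Gaussian, possibly degenerate.*

**Lemma B.** *Suppose $D_vD_t(A_t-A_v)=0$ on $U$ for all $t,v$. Then $\varepsilon=0$, and $(\ell_t-\ell_v)_t$ is a Gaussian process under each $P_v$.*

*Proof.* Apply $D_vD_t$ to the second equation in (7), divide by $t-v$, and let $v\to t$. Joint continuity of the third derivatives gives

$$D_t^3A_t=0\quad\text{on }U.\tag{9}$$

Suppose $\varepsilon=1$. Some $s_t$ is not almost everywhere zero, since otherwise the $P_t$ would all be equal. For this $t$, the set $\{\tau:\tau\delta_t\notin U\}$ is a proper closed subgroup of $\mathbb R$, so it is discrete. By (9), $A_t(\tau\delta_t)$ is a polynomial in $\tau$ on some interval $(0,\tau_0)$, and so it stays bounded as $\tau\downarrow0$. But $\varphi_t(\tau\delta_t)\to0$, so $\operatorname{Re}A_t(\tau\delta_t)\to-\infty$. This contradiction shows that $\varepsilon=0$.

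Call a function on the ball $U$ *$t$-quadratic* if it is a polynomial of degree at most two on every segment parallel to $\delta_t$. By (9), $A_t$ is $t$-quadratic. So is $D_rA_t$, as a limit of difference quotients. By hypothesis,

$$D_t(D_rA_r)=D_t(D_rA_t),$$

and the right side is affine along $\delta_t$. Thus $D_rA_r$ is $t$-quadratic for every $r$. By (7), $A_v$ is $t$-quadratic for every $v$ and $t$.

Fix $v$ and $t_1,\dots,t_k$. On a small cube about $0$, the function $\alpha\mapsto A_v(\sum_j\alpha_j\delta_{t_j})$ has degree at most two in each variable. By Lagrange interpolation it is a polynomial. Marcinkiewicz's theorem now shows that every linear combination of $s_{t_1},\dots,s_{t_k}$ is Gaussian under $P_v$.

The score process is therefore Gaussian. So is $\ell_t-\ell_v=\int_v^ts_r\,dr$, as a pointwise limit of Riemann sums. ∎

Suppose $w\neq w'$. By (8), the hypothesis of Lemma B holds for both codes. When $\varepsilon=1$, this uses continuity and the density of $U\cap U'$. So $w\ne w'$ is impossible in Theorem 3.

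In Theorem 1, both sensory models are Gaussian, because $S$ was arbitrary. For a Gaussian model, $\ell_\eta-\ell_\theta$ has law $\mathcal N(-d^2/2,d^2)$ under $P_\theta$ and law $\mathcal N(d^2/2,d^2)$ under $P_\eta$, where $d=d(\theta,\eta)$. At $\omega=\tau(\delta_\eta-\delta_\theta)$ we get

$$\hat\nu_\eta(\omega)/\hat\nu_\theta(\omega)=e^{i\tau d^2/w}.$$

Equation (4) then gives $d^2/w=d'^2/w'$. This proves Theorem 1(b).

### A.4 Equal weights force equal codes

Suppose $w=w'$. Since $Y_t=Y'_t$, equation (7) gives $D_tb=0$ for every $t$. By Fubini's theorem, the derivative of $b$ in a direction $u$ is $\int D_tb\,u(dt)=0$. So $b$ is locally constant on $U\cap U'$.

Choose one curve parameter for each point of $S$. Step densities on the intervals between consecutive parameters correspond linearly and bijectively to zero-sum vectors $\omega\in\mathbb R^S$. The set $U\cap U'$ meets this space in a nonempty open set. Hence there is a constant $a\neq0$ such that

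$$\hat\nu'_\theta=a\hat\nu_\theta\quad\text{on a nonempty open set, for all }\theta\in S.$$

If $\varepsilon=0$, this set can be taken to contain $0$, so $a=1$.

**Extension to all frequencies.** Let $\rho=\nu'_\theta-a\nu_\theta$. Use the coordinates $z_s=w(y_s-y_\theta)$, $s\ne\theta$, on $V_S$. Likelihood ratios have mean one, so $\int e^{z_s}\,d|\rho|<\infty$.

The transform $\hat\rho$ vanishes on an open box. Fix all frequencies except the $s$-th inside that box, and consider

$$\zeta\mapsto\int\exp\Big(\zeta z_s+i\sum_{s'\neq s}\omega_{s'}z_{s'}\Big)\,d\rho.$$

This function is continuous on the strip $0\le\operatorname{Re}\zeta\le1$ and holomorphic inside it. It vanishes on a segment of the boundary, so by Schwarz reflection it vanishes identically. Repeating the argument for each coordinate gives $\hat\rho\equiv0$. Thus

$$\mu'_\theta-\varepsilon\delta_0=a(\mu_\theta-\varepsilon\delta_0)\qquad(\theta\in S).\tag{10}$$

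**The constant $a$.** Let $\varepsilon=1$. Projecting (10) to $V_{S_0}$, where $\nu_\theta\neq0$, shows that $a$ does not depend on $S$. Also,

$$\mu'_\theta(V_S\setminus\{0\})=a\,\mu_\theta(V_S\setminus\{0\}).$$

Let $S$ increase to a countable dense subset of $\Theta$. If neither model has lapses, both probabilities tend to $1$, so $a=1$.

**Conclusion.** In both theorems we now have $\mu_\theta=\mu'_\theta$ for all $S\supset S_0$, so $P\cong P'$. By (3), $\nu_\theta\star(\tilde f-\tilde f')$ is constant, and $\nu_\theta\neq0$. Lemma A, applied to $f-f'$, shows that $f-f'$ is constant on every $\Delta(S)$, and hence constant.

If $\varepsilon=1$, blank trials then show that $h-h'$ is constant. In both cases, (1) shows that $g-g'$ is constant. This proves Theorem 1(a) and Theorem 3. ∎

### A.5 The Gaussian ambiguity

We first record a way to build encoders. Let $\beta>0$, and let $W$ be a random function on $\Theta$ such that $\max_S|W|$ has all exponential moments for each finite $S$. Define

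$$f^{\beta,W}(q)=\mathbb E\,f\Big(\frac{q^\beta e^W}{\sum_sq(s)^\beta e^{W_s}}\Big).\tag{11}$$

This function is Hölder on each $\Delta(S)$. Indeed, $q\mapsto q^\beta$ is Hölder and its total mass is bounded below. On such vectors, multiplying by $e^W$ and normalizing is Lipschitz with constant at most $Ce^{2\max_S|W|}$.

*Proof of Theorem 1(c).* Let $G$ be a centered Gaussian process with $\operatorname{Var}(G_s-G_t)=d^2(s,t)$. Under stimulus $\theta$, the following hold in law in $V_S$:

$$\frac\ell w=-\frac{d^2(\cdot,\theta)}{2w}+\frac Gw,\qquad\frac{\ell'}{w'}=-\frac{d^2(\cdot,\theta)}{2w}+\frac G{\sqrt{ww'}}.$$

Let $\kappa^2=w^{-2}-(ww')^{-1}>0$, and take $f'=f^{w/w',\,w\kappa G}$. Then $\tilde f'(y)=\mathbb E\tilde f(y+\kappa G)$. Adding the Gaussian variances gives $\mu'_\theta\star\tilde f'=\mu_\theta\star\tilde f$, so $F'=F$ with $g'=g$. The encoder $f'$ is nonconstant because $F$ depends on $p$.

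For existence, let $P'$ consist of two independent observations from $P$, and let $w'=2w$. This model satisfies (S) and has $d'^2=2d^2$. ∎

### A.6 Proofs of the corollaries

*Corollary 2.* Take $S\supset S_0$, and let $c\in\mathbb R^S$ satisfy $\sum_\theta c_\theta g_k(\theta)=0$ for all $k$. By (3), $(\sum_\theta c_\theta\mu_\theta)\star\tilde f$ is constant. Lemma A gives $\sum_\theta c_\theta\mu_\theta=0$.

Fix $\eta\in S$. The density $\sum_\theta c_\theta e^{\ell_\theta-\ell_\eta}$ of $\sum_\theta c_\theta P_\theta$ relative to $P_\eta$ is a function of the vector $\ell/w\in V_S$. Integrating its sign against $\sum_\theta c_\theta\mu_\theta$ shows that it vanishes almost everywhere. The admissible vectors $c$ form a subspace of codimension at most $m$, so the $P_\theta$ with $\theta\in S$ span at most $m$ dimensions. This holds for every $S\supset S_0$. ∎

*Corollary 4(a).* For small real $\xi$, we have $\operatorname{sm}(w(y+i\xi))=\operatorname{sm}(wy)+O(|\xi|)$ uniformly in $y$. So $\tilde f$ and $\tilde f'$ are bounded and holomorphic on a tube around $V_S$. The right side of (3) is then real analytic in $\log p$ for both codes, and agreement on an open set extends to all of $V_S$. The conclusions about $w$, $P$ and $f$ use the data only through (3). ∎

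*Corollary 4(b).* The pairs of codes with $|w-w'|\ge\delta$ form a compact set. By Theorem 1 or Theorem 3, each pair differs in some condition, and by continuity so do all nearby pairs. A finite subcover gives $J$ conditions in which every such pair differs, in maximum norm, by at least some $\gamma>0$.

Choose a code closest in that norm to the vector of sample means, and let $\hat w$ be its weight. If every sample mean has error below $\gamma/2$, this code's means are at distance less than $\gamma$ from the true means, so $|\hat w-w|<\delta$. Hoeffding's inequality and a union bound give the stated probability. ∎

### A.7 Proof of Proposition 5

*(a)* Let the observation space be $S$, and put $P_\theta(x)\propto e^{T\chi_x(\theta)}$. Here $T>0$, and the $\chi_x$ are smooth functions with $\chi_x(\theta)=\mathbf 1\{x=\theta\}$ on $S$. This model satisfies (S) and is not Gaussian. The matrix $(P_\theta(x))_{\theta,x\in S}$ is invertible.

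Modulo constants, the log-belief is $w\log p+T\mathbf 1_{\{x\}}$ on ordinary trials and $w\log p$ on blank trials. For large $T$, these finitely many beliefs are all distinct.

For each prior, solve the linear system

$$\sum_xP_\theta(x)f(q_w(p,x))=F(\theta,p),\qquad\theta\in S,$$

for the values of $f$, and set $f(\bar p)=F(\varnothing,p)$. Extend these finitely many values to a nonconstant function that is Lipschitz in total variation.

*(b)* Let $x\in\mathbb Z$ and $P_\theta(x)\propto e^{-w(x-\theta)^2/2}$. This model satisfies (S) and is not Gaussian. Its normalizing constant is the same at every integer $\theta$. For $\theta,s\in S$ we therefore have $x=\theta+\xi$, where the law of $\xi$ does not depend on $\theta$, and

$$\ell_s/w=sx-s^2/2\quad\text{modulo constants}.$$

Define $P'$ and an independent $\xi'$ in the same way, using $w'$.

Let $f_0(q)$ be the mean of $q$. In the notation of (11), take $f=f_0^{1/w,\,W'}$ and $f'=f_0^{1/w',\,W}$, where $W_s=\xi s$ and $W'_s=\xi's$. Both encoders are Hölder. Both send $\delta_s$ to $s$, so they are nonconstant. For $p\in\Delta(S)$, both codes have mean response

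$$\mathbb E\,f_0\Big(\operatorname{sm}\big(\log p(s)+(\theta+\xi+\xi')s-s^2/2\big)_{s\in\operatorname{supp}p}\Big).\qquad∎$$
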